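\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\df}{df}

\begin{document}
\title{Oracle Performance for Block-Sparse Signals in Arbitrary Dictionaries without Projection Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signal Space CoSaMP recovers a signal that is sparse in a redundant dictionary with an error within a logarithmic factor of that of an oracle that knows the support. The guarantee assumes near-optimal projections onto the sparse model, which are intractable for general dictionaries. We remove both this assumption and the logarithmic factor for block-sparse signals with Gaussian coefficients and long blocks. For every dictionary with $n$ columns and every support of $k$ blocks of size $B$, a polynomial-time method selects at most $(1+\eps)Bk$ columns and has squared error at most $(1+\eps)Bk\sigma^2/(1-\delta)$. Here $\sigma^2$ is the noise variance and $\delta<1$ is any lower restricted isometry constant of order $(2+\eps)Bk$. The leading constant is optimal. Blocks of size $n^{o(1)}$ suffice when the dynamic range is polynomial. No incoherence or conditioning is required, within blocks or between them.
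\end{abstract}

\section{Introduction}

We study the recovery of a signal $x\in\R^d$ from the measurements
\[
y=Mx+e,\qquad e\sim N(0,\sigma^2I_m),
\]
where $M\in\R^{m\times d}$ and $\sigma>0$ are known and $e$ is independent of $x$. If $x$ is sparse in an orthonormal basis and $M$ has the restricted isometry property (RIP), greedy methods such as CoSaMP \cite{NT} solve this problem efficiently.

{\bfseries Sparsity in arbitrary dictionaries.}
Now let $x=D\alpha$, where $D\in\R^{d\times n}$ is arbitrary and $\alpha$ is sparse. The usual hypothesis on $M$ is the $D$-RIP of order $s$ \cite{CENR},
\begin{equation}\label{drip}
(1-\delta)\norm{Dv}_2^2\le\norm{MDv}_2^2\le(1+\delta)\norm{Dv}_2^2\quad\text{whenever }\norm{v}_0\le s.
\end{equation}
We call the left inequality the \emph{lower $D$-RIP}. Signal Space CoSaMP (SSCoSaMP) \cite{DNW,GN1} works in this setting by calling two \emph{near-optimal projections}. Given any vector, the first finds $\zeta k$ columns whose squared approximation error is within a factor $C_k$ of that of the best $k$ columns. The second finds $2\zeta k$ columns that capture a fraction $\tilde C_{2k}$ of the energy captured by the best $2k$. Giryes and Needell state the following guarantee.

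\begin{thm}[\cite{GN}]\label{old}
Let $\alpha$ be $k$-sparse. Suppose that near-optimal projections are available with $(1+\sqrt{C_k})^2(1-\tilde C_{2k}/(1+\gamma)^2)<1$ for some $\gamma>0$, and that \eqref{drip} holds at order $(3\zeta+1)k$ with $\delta$ small enough. Then with high probability SSCoSaMP returns $\hat x$ with $\norm{\hat x-x}_2^2=O(k\log(n)\sigma^2)$.
\end{thm}

Such projections can be computed when $D$ is incoherent or has the RIP \cite{GN1}. Hegde, Indyk and Schmidt \cite{HIS} allow general constant-factor projections, and Tirer and Giryes \cite{TG} give bounds in terms of Gaussian widths for exact projections and Gaussian $M$. Both take the projections as given. For general $D$ even rough sparse approximation is hard \cite{FKT}; see also \cite{LMW}.

One can instead keep the dictionary arbitrary and let the signal be random. The closest result of this kind is due to Chandrasekaran, Meka and Stavropoulos \cite{CMS}, who give a polynomial-time method for uniformly random supports. Their bound on $\norm{M(\hat x-x)}_2^2$ is of order $k^2\sigma\norm{Mx}_2$, up to logarithmic factors, and so grows with the signal.

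\subsection{Block sparsity}

Partition the columns of $D$ into blocks of size $B$. The signal is \emph{$k$-block-sparse} if $\alpha$ is supported on a union $T$ of $k$ blocks. An oracle that knows $T$ has squared error about $Bk\sigma^2$. The block version of Theorem~\ref{old} gives $O(Bk\log(n)\sigma^2)$ \cite[Theorem 4.4]{GN}. It needs \eqref{drip} only for block-sparse vectors, but it again assumes near-optimal projections.

Guarantees that avoid projections place structure on $MD$. Ben-Haim and Eldar \cite{BE} assume small block coherence. Donoho, Johnstone and Montanari \cite{DJM} show the benefit of long blocks when $MD$ is Gaussian. Results on joint sparsity, such as \cite{ER,DE,KM}, concern the special form $MD=A_0\otimes I_B$, where one observes $B$ signals through the same matrix.

\subsection{Our contribution}

We show that, for long blocks with Gaussian coefficients, the oracle's error can be reached in polynomial time for every dictionary and every support. Scale $D$ so that the columns of $MD$ have norm at most one. For a known bound $\Gamma\ge1$ on the dynamic range, put
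\[
L=\log(20n\Gamma),\qquad \Delta=L^{2/3}(\log L)^{1/3}.
\]
Running time is counted in real arithmetic, with eigendecompositions and Gaussian sampling as primitives.

\begin{thm}\label{main}
For each $\eps\in(0,1)$ there are a constant $C_\eps$ and a randomized algorithm with the following property. Let $M$, $D$ and the union $T$ of $k$ blocks be arbitrary, and let $B\ge\exp(C_\eps\Delta)$. Suppose that the entries of $\alpha_T$ are independent, and that those in block $i$ are $N(0,\tau_i^2)$ with unknown $\tau_i\in[\sigma/\Gamma,\sigma\Gamma]$. Then, with probability at least $1-5B^{-1/200}$, the algorithm on input $(M,D,y,k,B,\sigma,\Gamma)$ stops in time polynomial in $m,n,d$ and returns $\hat x=D\hat\alpha$ with
\begin{equation}\label{goal}
\norm{\hat\alpha}_0\le(1+\eps)Bk,\qquad \norm{M(\hat x-x)}_2^2\le(1+\eps)Bk\sigma^2 .
\end{equation}
If $M$ has the lower $D$-RIP of order $(2+\eps)Bk$ with any $\delta<1$, it follows that
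\[
\norm{\hat x-x}_2^2\le\frac{(1+\eps)Bk\sigma^2}{1-\delta}.
\]
\end{thm}

\noindent{\bf Remarks.}

\noindent{\bfseries 1.} Compared with Theorem~\ref{old}, both projections and the factor $\log n$ are gone, $\delta$ need not be small, and the upper bound in \eqref{drip} is not used. The leading constant is optimal (Section~\ref{sec:oracle}). To our knowledge, this accuracy was previously attainable for arbitrary block dictionaries only by searching over supports.

\noindent{\bfseries 2.} If $\Gamma\le n^{O(1)}$, the required block size is $n^{o(1)}$. It does not depend on $k$, which may be much larger than $B$.

\noindent{\bfseries 3.} The theorem does not cover every case treated in \cite{GN}. It needs long blocks. It needs random coefficients, and Section~\ref{sec:oracle} shows that some such restriction is necessary under a standard complexity assumption. Its last bound uses the ordinary $D$-RIP, which can cost a logarithmic factor more measurements than the block version.

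\medskip
Our second result treats arbitrary coefficients after a random perturbation, in the spirit of smoothed analysis \cite{ST}.

\begin{thm}\label{smooth}
In Theorem~\ref{main}, let instead $\alpha_T=\bar\alpha+\tau\xi$, where $\xi$ is standard Gaussian, $0<\tau\le\Gamma\sigma$ is known, and $\bar\alpha$ is any unknown fixed vector such that $\kappa:=(1+\norm{\bar\alpha}_\infty^2/\tau^2)^{1/2}\le e^\Delta$. Then \eqref{goal} holds, with the same probability and running time, with $Bk$ replaced by $\kappa Bk$.
\end{thm}

The method learns a norm that discounts about $Bk$ directions and in which the true columns are short. It tests whole blocks on very noisy copies of $y$. Long blocks make these tests accurate, while the noise keeps the norm from adapting to the particular coefficients. A few directions in each block can escape the tests. We split them off and test them individually, much less often.

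Several ingredients are borrowed. The form of the norm and the block test come from sparse Bayesian learning \cite{Tip,WR}. Preconditioning before sparse regression appears in \cite{KKMR,CMS}. Adding noise to allow adaptive reuse of data is an idea from \cite{Dw}, and splitting a Gaussian observation into independent copies is classical; see \cite{LDWR}.

\subsection{Organization}
Section~\ref{sec:not} collects notation and standard facts. Section~\ref{sec:oracle} discusses the oracle and the limits of the result. Section~\ref{sec:main} gives the algorithm and its guarantees, and Section~\ref{sec:proofs} contains the remaining proofs. Section~\ref{sec:end} concludes.

\section{Notation and Preliminary Lemmas}\label{sec:not}

Write $A=MD$, with columns $a_j$, and $\mu=A\alpha$. The spectral norm is $\norm{\cdot}$. For $\Sigma\succ0$ let $\ip{u}{v}_\Sigma=u^*\Sigma^{-1}v$, with norm $\norm{\cdot}_\Sigma$. For $\Sigma\succeq I$ let $\df(\Sigma)=\tr(I-\Sigma^{-1})$. Zero vectors are omitted whenever vectors are normalized, and ties are broken by a fixed rule. Constants in $O(\eps)$ are absolute.

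\begin{lem}\label{mat}
Let $\Sigma=\nu I+\sum_c\gamma_cA_cA_c^*$ with $\nu,\gamma_c>0$.
\begin{enumerate}
\item[(a)] $\sum_c\gamma_c\norm{A_c^*\Sigma^{-1}v}_2^2\le\norm{v}_\Sigma^2$ for all $v$, and $A_c^*\Sigma^{-1}A_c\preceq I/\gamma_c$.
\item[(b)] $\log\det\Sigma'\le\log\det\Sigma+\tr(\Sigma^{-1}(\Sigma'-\Sigma))$ for all $\Sigma'\succ0$.
\item[(c)] If $0\preceq H\preceq\eps\Sigma$, then $(\Sigma+H)^{-1}\preceq\Sigma^{-1}-\Sigma^{-1}H\Sigma^{-1}/(1+\eps)$.
\end{enumerate}
\end{lem}
These follow, in order, from $\sum_c\gamma_cA_cA_c^*\preceq\Sigma$, from concavity of $\log\det$, and from $1/(1+t)\le1-t/(1+\eps)$ on $[0,\eps]$.

\begin{lem}\label{quad}
Let $w\sim N(v,F)$ in $\R^b$, $\lambda\ge1$ and $0<\eps\le1$. With probability at least $1-4e^{-\lambda^2/2}$,
\[
\big|\norm{w}_2^2-\norm{v}_2^2-\tr F\big|\le\eps\norm{v}_2^2+4\eps^{-1}\lambda^2\norm{F}\sqrt b .
\]
\end{lem}
\begin{proof}
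Outside probability $2e^{-\lambda^2/2}$ we have $2|\ip{v}{w-v}|\le2\lambda\norm{F}^{1/2}\norm{v}_2\le\eps\norm{v}_2^2+\lambda^2\norm{F}/\eps$. By \cite[Lemma 1]{LM}, outside the same probability, $|\norm{w-v}_2^2-\tr F|\le\norm{F}(\lambda\sqrt{2b}+\lambda^2)$.
\end{proof}

\begin{lem}[{\cite[Theorem 2.3]{BCDD}}]\label{omp}
Let $f_s$ be the approximation of $f$ after $s$ steps of orthogonal matching pursuit (OMP) over a set of unit vectors. If $g$ is a combination of these vectors with coefficients of $\ell_1$ norm at most $V$, then $\norm{f-f_s}_2^2\le\norm{f-g}_2^2+4V^2/s$.
\end{lem}

\begin{lem}[Determinantal sampling \cite{HKPV,DKM}]\label{dpp}
Let $\Sigma=I+\sum_{l=1}^qw_lw_l^*$. In polynomial time one can draw $J\subseteq\{1,\dots,q\}$ with probability proportional to the Gram determinant of $(w_l)_{l\in J}$. The size $|J|$ is distributed as a sum of independent Bernoulli variables and has mean $\df(\Sigma)$. If $Q$ projects onto the orthogonal complement of the chosen vectors, then $\E\norm{Qv}_2^2=\norm{v}_\Sigma^2$ for all $v$.
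\end{lem}
For the last identity, note that the Gram determinants sum to $\det\Sigma$ and that adjoining $v$ multiplies each by $\norm{Qv}_2^2$. Hence the expectation is $\det(\Sigma+vv^*)/\det\Sigma-1$.

\section{The Oracle Estimator and the Limits of Recovery}\label{sec:oracle}

The oracle estimator is $\hat x_O=D_TA_T^\dagger y$. If $A_T$ has full column rank, then $\E\norm{M(\hat x_O-x)}_2^2=Bk\sigma^2$. Under \eqref{drip}, its mean squared error in the signal domain lies between $Bk\sigma^2/(1+\delta)$ and $Bk\sigma^2/(1-\delta)$ \cite[Section 3]{GN}.

No method can improve the leading constant. Take $M=D=I$ and $\tau_i=\Gamma\sigma$. Even given $T$, the posterior of $x_T$ is Gaussian with covariance $vI_{Bk}$, where $v=\sigma^2\Gamma^2/(1+\Gamma^2)$. The squared error of any estimator therefore stochastically dominates $v\chi^2_{Bk}$.

Nor can the randomness of the coefficients simply be dropped. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$, no randomized polynomial-time algorithm separates the following two cases for a Boolean matrix $F$ with $p$ columns and $p^{O(1)}$ rows \cite[Proposition 6]{FKT}:
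\begin{itemize}
\item the all-ones vector $\mathbf 1$ is a sum of at most $k$ columns;
\item every $v$ with $\norm{Fv-\mathbf 1}_2\le1$ has $\norm{v}_0>6k$.
\end{itemize}
Take $B=p$, $M=I$, $D=F\otimes I_B$ (before scaling), $x=\mathbf 1$ and $\sigma^2=1/(10k)$. In the first case $x$ is $k$-block-sparse. If \eqref{goal} held for it, then by averaging one of the $B$ copies of $F$ would use at most $6k$ columns with squared error at most $3/5$. This would separate the two cases.

\section{Main Results}\label{sec:main}

\subsection{Theorem conditions and the algorithm}

Both theorems reduce to the following conditions, which we assume from now on. We also take $\eps$ smaller than a suitable absolute constant.
\begin{quote}
The columns satisfy $\norm{a_j}_2\le\Gamma\sigma$. The entries $\alpha_j$, $j\in T$, are independent Gaussians with variance at least $1$ and $\E\alpha_j^2\le\kappa^2$, where $1\le\kappa\le e^\Delta$. Finally, $B\ge\exp(C_\eps\Delta)$.
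\end{quote}
The parameters are
\begin{gather*}
\lambda=4\sqrt L,\quad h=\lceil(L/\log L)^{1/3}\rceil,\quad N=h^2,\quad \Phi=e^{L/(\eps N)},\quad R=\Phi^h,\\
Z=B^{1/200},\quad \ell=\lceil Z^{15}\rceil,\quad \theta=\ell^{-1}\log\Phi,\quad W_1=Z^9,\quad W_2=Z^{25},\quad \nu_*=\sigma^2Z^{-8}.
\end{gather*}
Note that $\Phi\ge2$, $\theta N\ell=L/\eps$ and $R^h=e^{L/\eps}$.

Call a quantity \emph{moderate} if it is at most $e^{C\Delta}$, where $C$ depends only on $\eps$ and not on the choice of $C_\eps$. The quantities $1/\eps$, $L$, $\lambda$, $N$, $\kappa$, $\Phi\le R\le e^{\Delta/\eps}$ and $(3\lambda)^N\le e^{12\Delta}$ are moderate, as are their fixed products and powers. Only finitely many such expressions occur below. \emph{We choose $C_\eps$ so that each of them is at most $Z^{1/2}$.} In particular $3N\ell\le n$.

{\bfseries Probes.} Given $\Sigma\succeq\nu_*I$, a \emph{probe at level $W$} is a vector $z=\mu+(W\Sigma)^{1/2}g$, where $g$ is standard Gaussian and independent of $\alpha$ and of all earlier probes. The matrix $\Sigma$ may depend on earlier probes. We use $N$ probes at level $W_1$ and $2N\ell$ at level $W_2$, so
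\begin{equation}\label{budget}
\sum_{\text{probes}}1/W\le5NZ^{-9}\le\eps Z^{-8}.
\end{equation}

All probes can be produced from $y$. Give the $q$-th probe, of level $W$, the weight $\pi_q=Z^8/W$, and let $\pi_0=1-\sum_{q\ge1}\pi_q\ge1-\eps$. Draw independent $\xi_q\sim N(0,\sigma^2I/\pi_q)$ for $q\ge0$ and put
\[
y^q=y+\xi_q-\sum_{q'\ge0}\pi_{q'}\xi_{q'}.
\]
Computing covariances shows that the vectors $y^q-\mu$ are independent with laws $N(0,\sigma^2I/\pi_q)$. For $q\ge1$ this covariance is $W\nu_*I$, and adding fresh $N(0,W(\Sigma-\nu_*I))$ noise gives the probe. The copy $y^0$, whose noise variance is $\sigma_0^2\le\sigma^2/(1-\eps)$, is kept for the end.

{\bfseries Cells.} The algorithm maintains an orthogonal decomposition of the coefficient space of each block into \emph{cells}. A cell $c$ has a dimension $b_c$, an orthonormal basis $V_c\in\R^{n\times b_c}$ and a weight $\gamma_c$. It is either \emph{large}, with $b_c\ge Z^{58}$, or a \emph{singleton}, with $b_c=1$. The algorithm also keeps a scalar $\nu$ and an estimate $\hat\mu$. At any moment we write
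\[
A_c=AV_c,\qquad \Sigma=\nu I+\sum_c\gamma_cA_cA_c^*,\qquad G_c=A_c^*\Sigma^{-1}A_c .
\]

\medskip
\noindent{\bf Algorithm 1 (learning the norm).}
Start with each block as a large cell of weight $1$, with $\nu=e^{4L}\nu_*$ and $\hat\mu=0$. Run $N$ \emph{epochs}, each consisting of Steps 1--3.
\begin{enumerate}
\item \emph{Refine.} Using the eigenvectors of $G_c$, split each large cell into a \emph{low} piece, with eigenvalues at most $2Z$, and a \emph{high} piece. Discard empty pieces. A piece is a large cell if its dimension is at least $Z^{58}$ and its eigenvalues are at most $Z^2$. Otherwise break it into singletons. Weights are inherited, so $\Sigma$ is unchanged.
\item \emph{Test singletons.} Take a probe $z$ at level $W_1$. Select all singletons with $|\ip{A_c}{z-\hat\mu}_\Sigma|>2\lambda\sqrt{W_1}\norm{A_c}_\Sigma$, then multiply their weights by $R$.
\item Run $\ell$ \emph{rounds} of the following.
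\begin{enumerate}
\item \emph{Pursue.} Let $\mathcal A$ consist of the current $\hat\mu$ and the columns of all $A_c$, normalized in $\norm{\cdot}_\Sigma$ and taken with both signs. Keep $\mathcal A$ fixed during this step. Take a probe $z$ at level $W_2$ and put $\eta=\lambda\sqrt{W_2}$. While some $a\in\mathcal A$ has $\ip{a}{z-\hat\mu}_\Sigma>2\eta$, add $\eta a$ to $\hat\mu$.
\item \emph{Test large cells.} Take a new probe $z$ at level $W_2$. Select all large cells with
\[
\hat S_c:=\norm{A_c^*\Sigma^{-1}(z-\hat\mu)}_2^2-W_2\tr G_c>\max(\tr G_c,b_c),
\]
then multiply their weights by $1+\eps$.
\item \emph{Shrink.} Multiply all weights by $e^{-\theta}$, and replace $\nu$ by $\max(e^{-\theta}\nu,\nu_*)$.
\end{enumerate}
\end{enumerate}
Number the rounds $t=1,\dots,N\ell$, and let $\Sigma_t,\nu_t$ be the values at the start of round $t$. Among the rounds with $\nu_t=\nu_*$, return the matrix $\bar\Sigma=\Sigma_t/\nu_*$ with the smallest $\df$.

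\medskip
\noindent{\bf Algorithm 2 (selecting the support).}
\begin{enumerate}
\item Put $w_j=a_j/(\sqrt Z\norm{a_j}_{\bar\Sigma})$ and $\Sigma'=I$. While some $\norm{w_j}_{\Sigma'}>1$, append $w_j$ to a list and add $w_jw_j^*$ to $\Sigma'$.
\item Sample from the list as in Lemma~\ref{dpp}. Let $T_0$ index the columns obtained, and let $Q$ project onto the orthogonal complement of their span.
\item Run $s=\lceil\eps^2Bk/\lambda^2\rceil$ steps of OMP on $Qy^0$ over the normalized vectors $Qa_j$. Let $T_1$ be the set of chosen indices.
\item With $\hat T=T_0\cup T_1$, return $\hat x=D_{\hat T}A_{\hat T}^\dagger y^0$.
\end{enumerate}

\subsection{Oracle guarantees}

For the analysis, let $r=\mu-\hat\mu$ be the current residual. Its \emph{energy} is $\norm{r}_\Sigma^2$, and the \emph{score} of a cell is $S_c=\norm{A_c^*\Sigma^{-1}r}_2^2$. Let $E_t$ be the energy after the pursuit of round $t$. The argument rests on the following iteration invariant.

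\begin{thm}\label{inv}
With probability at least $1-2/Z$, we have $\norm{\alpha}_\infty\le2\lambda\kappa$, each pursuit takes at most $n$ steps, and the following hold.
\begin{enumerate}
\item[(i)] The energy is initially at most $1$. It can increase only in Step 3(c), and then by a factor of at most $e^\theta$.
\item[(ii)] A selected singleton has $S_c\ge W_1\tr G_c$. A selected large cell has $S_c\ge(1-2\eps)\max(\tr G_c,b_c)$.
\item[(iii)] In every round, $\sum_{j\in T}\norm{a_j}_{\Sigma_t}\le2Z^2Bk$.
\item[(iv)] Every epoch starts with energy at most $ZBk$, and the average of $E_t$ over its rounds is at most $(1+O(\eps))\kappa Bk$.
\end{enumerate}
\end{thm}

By (ii), each increase in $\log\det\Sigma$ caused by large cells comes with an almost equal or larger decrease in energy. This turns the energy bound into a bound on the dimension.

\begin{thm}\label{geom}
On the event of Theorem~\ref{inv},
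\begin{equation}\label{three}
\df(\bar\Sigma)\le(1+O(\eps))\kappa Bk,\qquad \log\det\bar\Sigma\le Z^{1/2}Bk,\qquad \sum_{j\in T}\norm{a_j}_{\bar\Sigma}\le2\sigma Z^{-2}Bk .
\end{equation}
\end{thm}
\begin{proof}
The last bound is (iii) multiplied by $\sqrt{\nu_*}$.

Let $H_t=\eps\sum\gamma_cA_cA_c^*$, summed over the large cells selected in round $t$, and let $\omega_t=\tr(\Sigma_t^{-1}H_t)$. Then $H_t\preceq\eps\Sigma_t$. By Lemma~\ref{mat}(c) and (ii), Step 3(b) lowers the energy by at least
\[
\frac{\eps}{1+\eps}\sum\gamma_cS_c\ge(1-3\eps)\omega_t .
\]
So (i) gives $(1-3\eps)\omega_t\le E_t-e^{-\theta}E_{t+1}$, where we set $E_{N\ell+1}=0$. Summing and using (iv),
\begin{equation}\label{mass}
\sum_t\omega_t\le\frac{1+\theta\sum_tE_t}{1-3\eps}\le(1+O(\eps))\frac L\eps\,\kappa Bk .
\end{equation}

Now follow $\Psi=\log\det(\Sigma/\nu)\ge0$, using Lemma~\ref{mat}(b). Initially
\begin{equation}\label{init}
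\Psi\le\norm{A}_F^2/\nu\le n\Gamma^2Z^8e^{-4L}\le n^{-2}.
\end{equation}
Step 2 raises $\Psi$ by at most $R\sum\gamma_c\tr G_c$, summed over the selected singletons. By (ii), Lemma~\ref{mat}(a) and (iv), this is at most $RZBk/W_1$. Its total over all epochs is at most $Bk$.

Step 3(c) never raises $\Psi$, so round $t$ raises it by at most $\omega_t$. Hence $\Psi\le1+Bk+\sum_t\omega_t$ throughout, and \eqref{mass} gives the second bound in \eqref{three}.

If $\nu_t=\nu_*$, round $t$ changes $\Sigma$ by $e^{-\theta}H_t-(1-e^{-\theta})(\Sigma_t-\nu_*I)$. It therefore changes $\Psi$ by at most $\omega_t-(1-e^{-\theta})\df(\Sigma_t/\nu_*)$. There are at least $(1-5\eps)N\ell$ such rounds, and $1-e^{-\theta}\ge(1-\eps)\theta$. Since $\Psi$ ends nonnegative,
\[
(1-6\eps)\frac L\eps\,\df(\bar\Sigma)\le1+Bk+\sum_t\omega_t .
\]
Together with \eqref{mass} this proves the first bound.
\end{proof}

The next lemma, proved in Section~\ref{sec:proofs}, passes from the norm to a sparse estimate.

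\begin{lem}\label{round}
Condition on $\alpha$ and the probes, and suppose that \eqref{three} holds and $\norm{\alpha}_\infty\le2\lambda\kappa$. Then Algorithm 2 runs in polynomial time, and with probability at least $1-3/Z$,
\begin{equation}\label{final}
|\hat T|\le(1+O(\eps))\kappa Bk,\qquad \norm{M(\hat x-x)}_2^2\le(1+O(\eps))\kappa Bk\sigma^2 .
\end{equation}
\end{lem}

Combining the last three statements gives the following.

\begin{thm}\label{tech}
With probability at least $1-5/Z$, Algorithms 1 and 2 stop in polynomial time and \eqref{final} holds.
\end{thm}

\begin{proof}[Proof of Theorems~\ref{main} and \ref{smooth}]
For Theorem~\ref{smooth}, apply Theorem~\ref{tech} to the dictionary $\tau D$ and the coefficients $\alpha/\tau$.

For Theorem~\ref{main}, replace each block by copies of itself, scaled by the numbers $\sigma\Gamma^{-1}(1+\eps)^q\le\sigma\Gamma$, $q=0,1,\dots$. This multiplies $n$ by $O(L/\eps)$, which only changes $C_\eps$. In the new dictionary $x$ is $k$-block-sparse, with centered coefficients whose standard deviations lie in $[1,1+\eps]$. Apply Theorem~\ref{tech} with $\kappa=1+\eps$. Each selected column is a multiple of a column of $D$.

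In both cases, dividing $\eps$ by an absolute constant gives the stated form of \eqref{goal}. The bound in the signal domain follows from the lower $D$-RIP applied to $\hat\alpha-\alpha$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{round}}

Each addition in Step 1 at least doubles $\det\Sigma'$ and adds $1/Z$ to $\tr(\bar\Sigma^{-1}(\Sigma'-I))$. After $q$ additions,
\[
q\log2\le\log\det\Sigma'\le\log\det(\bar\Sigma+\Sigma'-I)\le\log\det\bar\Sigma+q/Z .
\]
So the loop stops with $q\le2Z^{1/2}Bk$. At that point $\norm{a_j}_{\Sigma'}\le\sqrt Z\norm{a_j}_{\bar\Sigma}$ for all $j$.

Let $P$ project onto the eigenspaces of $\bar\Sigma$ with eigenvalues above $1/\eps$. Then $\tr P\le\df(\bar\Sigma)/(1-\eps)$ and $I-P\preceq\bar\Sigma^{-1}/\eps$. The matrix $I-\Sigma'^{-1}$ is dominated both by $I$ and by $\Sigma'-I$. Thus
\[
\df(\Sigma')\le\tr P+\tr\big((I-P)(\Sigma'-I)\big)\le\frac{\df(\bar\Sigma)}{1-\eps}+\frac q{\eps Z}\le(1+O(\eps))\kappa Bk .
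\]
By Lemma~\ref{dpp} and Chebyshev's inequality, $|T_0|\le\df(\Sigma')+\eps Bk$ outside probability $\df(\Sigma')/(\eps Bk)^2\le1/Z$. Since $s\le2\eps^2Bk/\lambda^2$, the bound on $|\hat T|$ follows.

Lemma~\ref{dpp} also gives $\E\norm{Qa_j}_2\le\norm{a_j}_{\Sigma'}$. By \eqref{three} and Markov's inequality, outside probability $1/Z$,
\[
V:=\sum_{j\in T}|\alpha_j|\norm{Qa_j}_2\le4\lambda\kappa\sigma Z^{-1/2}Bk,
\]
and hence $4V^2/s\le\eps^2\sigma^2Bk$.

The noise $e^0=y^0-\mu$ is independent of $\alpha$ and $T_0$. Consider the subspaces spanned by $Q\mu$ and $s$ of the vectors $Qa_j$. There are at most $n^s$ of them, and $\Pr(\chi^2_{s+1}>\lambda^2s)\le2^se^{-4Ls}$. So outside probability $e^{-3L}$, the projection of $e^0$ onto each has norm at most $\sigma_0\lambda\sqrt s$. Also $\norm{(I-Q)e^0}_2\le\sigma_0(\sqrt{|T_0|}+\lambda)$ outside probability $e^{-8L}$. These two probabilities sum to less than $1/Z$.

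Let $f_s$ be the OMP approximation and $v=f_s-Q\mu$. Expanding the square in Lemma~\ref{omp}, with $f=Qy^0$ and $g=Q\mu$, gives
\[
\norm{v}_2^2\le2\ip{e^0}{v}+4V^2/s\le2\sigma_0\lambda\sqrt s\,\norm{v}_2+\eps^2\sigma^2Bk .
\]
Thus $\norm{v}_2=O(\eps)\sigma\sqrt{Bk}$. Finally $M\hat x=(I-Q)y^0+f_s$, so
\[
\norm{M\hat x-\mu}_2^2=\norm{(I-Q)e^0}_2^2+\norm{v}_2^2\le(1+O(\eps))\kappa Bk\sigma^2 .
\]
This proves the lemma. \hfill$\Box$

\subsection{Proof of Theorem~\ref{inv}}

Call a cell \emph{true} if it lies in one of the blocks of $T$, and write $\alpha_c=V_c^*\alpha$. Then $\mu=\sum_{c\text{ true}}A_c\alpha_c$.

Three facts hold on every run. First, from one refinement up to the next, $\Sigma$ dominates $\Phi^{-1}$ times its value at the earlier refinement. Second, and consequently,
\begin{equation}\label{op}
\norm{G_c}\le\Phi Z^2\le Z^3\quad\text{for every large cell at all times.}
\end{equation}
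Third, each weight is at least $e^{-L/\eps}$ times the product of the factors it has received through selections.

We divide the proof into four lemmas.\begin{lem}\label{good}
With probability at least $1-1/Z$, all of the following hold.
\begin{enumerate}
\item[(E1)] Each block of $\alpha$ has norm at most $(1+\eps)\kappa\sqrt B$, and $\norm{\alpha}_\infty\le2\lambda\kappa$.
\item[(E2)] For each probe $z$, of level $W$, we have $|\ip{a}{z-\mu}_\Sigma|\le\lambda\sqrt W\norm{a}_\Sigma$ whenever $a$ is $\hat\mu$ or a column of some $A_c$ at the time of the probe.
\item[(E3)] At each Step 3(b), every large cell has $|\hat S_c-S_c|\le\eps(S_c+b_c)$.
\item[(E4)] At each Step 3(b), every true large cell has $S_c\ge\tr(G_c^2)/(1+\eps)-\eps b_c$.
\end{enumerate}
\end{lem}
\begin{proof}
Each inequality in (E1) and (E2) fails with probability at most $2e^{-\lambda^2/2}$, by Gaussian concentration.

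If $\norm{F}\le Z^{28}$ and $b\ge Z^{58}$, the last term in Lemma~\ref{quad} is at most $\eps b$. Given $\alpha$ and the earlier probes, $A_c^*\Sigma^{-1}(z-\hat\mu)$ is Gaussian with mean $A_c^*\Sigma^{-1}r$ and covariance $W_2G_c$. So \eqref{op} and Lemma~\ref{quad} give (E3).

For (E4) we use the randomness of $\alpha$. The state of the algorithm is a function of the probes taken so far. Let $z_q$ be these probes and $K_q$ their noise covariances. Each $K_q$ is determined by earlier probes, so the likelihood of $\alpha$ is proportional to $\exp(-\frac12\sum_q\norm{z_q-A\alpha}_{K_q}^2)$. The prior precision matrix of $\alpha_T$ is at most $I$.

Fix a current true cell $c$. Condition on the probes and on the component of $\alpha$ orthogonal to $c$. Then
\begin{equation}\label{post}
\alpha_c\text{ is Gaussian with precision matrix at most }I+\sum_qA_c^*K_q^{-1}A_c .
\end{equation}
If $c$ is large, it lay inside a large cell at every earlier probe. By \eqref{op} and \eqref{budget}, the matrix in \eqref{post} is then at most $(1+\eps)I$.

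Under this conditioning, $A_c^*\Sigma^{-1}r$ equals $G_c\alpha_c$ plus a constant. It is therefore distributed as an $N(0,G_c^2/(1+\eps))$ vector plus an independent vector. Conditioning on the latter and applying Lemma~\ref{quad} gives (E4).

There are at most $6n^2$ inequalities in all, and each fails with probability at most $4e^{-8L}$. The total is below $1/n\le1/Z$.
\end{proof}

The second lemma shows that a true block keeps almost all of its dimension in large cells.

\begin{lem}\label{cells}
Under (E1)--(E4), parts (i) and (ii) of Theorem~\ref{inv} hold. Moreover:
\begin{enumerate}
\item[(a)] In any round, a true large cell that is not selected has $\max(S_c,\tr G_c)\le(1+O(\eps))b_c$.
\item[(b)] A large cell is selected at most $J_0$ times in an epoch, where $J_0$ is a moderate integer.
\item[(c)] A true block never has more than $Z$ large cells or more than $Z^{59}$ singletons.
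\end{enumerate}
\end{lem}
\begin{proof}
By the bound on $\norm{A}_F^2/\nu$ in \eqref{init} and by (E1), the initial energy is at most $\norm{\alpha}_2^2/n^2\le1$. Increasing weights cannot increase it. By (E2), a pursuit step has $\ip{a}{r}_\Sigma>\eta$, so it lowers the energy by at least $\eta^2$. Step 3(c) replaces $\Sigma$ by a matrix that dominates $e^{-\theta}\Sigma$. This proves (i).

The statement on singletons in (ii) follows from (E2). For a large cell put $\rho=\max(\tr G_c,b_c)$. By (E3), selection implies $S_c\ge\frac{1-\eps}{1+\eps}\rho$, which completes (ii), and non-selection implies $S_c\le\frac{1+\eps}{1-\eps}\rho$. If the cell is true and not selected, and $\rho=\tr G_c$, then (E4) gives
\[
\rho^2/b_c\le\tr(G_c^2)\le(1+\eps)(S_c+\eps b_c)\le(1+O(\eps))\rho .
\]
In either case $\rho\le(1+O(\eps))b_c$, and (a) follows.

A selected large cell has $S_c\ge1$. By Lemma~\ref{mat}(a) and (i), its weight is then at most $\norm{r}_\Sigma^2\le e^{L/\eps}$. After $J$ selections the weight is at least $e^{-L/\eps}(1+\eps)^J$. This proves (b) with $J_0=\lceil4L/\eps^2\rceil+1$.

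For (c), note that nothing is split in the first epoch, because $G_c\preceq I$ initially. By (b), each true large cell goes unselected in one of the last $J_0+1$ rounds of any epoch. By (a), at the next refinement it has
\[
\tr G_c\le e^{\theta(J_0+1)}(1+O(\eps))b_c\le2b_c .
\]
Its high piece therefore has dimension at most $b_c/Z$.

Label each piece of a true block by the set of epochs in which it or an ancestor was a high piece. By induction, a piece whose label has $q$ elements has dimension at most $B/Z^q$, and its eigenvalues are at most $2Z\Phi^q$ when it is formed. Hence $q\le200$ and the eigenvalues are at most $Z^2$. So a true piece is broken into singletons only when its dimension is below $Z^{58}$.

Pieces with the same label form a chain, each being the low piece of the one before. At most one of them is a large cell at any time, and at most one is ever broken up. There are at most $(N+1)^{200}\le Z$ labels, which proves (c).
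\end{proof}

Singletons are too small for concentration, and the norm may adapt to their coefficients. The third lemma uses anticoncentration instead: a probe that measures a coefficient much more precisely than all earlier probes is likely to select it.

\begin{lem}\label{single}
With probability at least $1-2/Z$, (E1)--(E4) hold and in every round
\begin{equation}\label{sing}
\sum_{c\text{ true singleton}}\norm{A_c}_{\Sigma_t}\le Z^{65}k .
\end{equation}
\end{lem}
\begin{proof}
Consider a true singleton $c$ created in epoch $p_0$, and condition on the probes before its creation. We may assume $A_c\ne0$. For $p\ge p_0$ let $u_p=\norm{A_c}_\Sigma/\sqrt{W_1}$, evaluated just before Step 2 of epoch $p$. Put
\[
\Lambda_p=2+2\sum_{p_0\le q\le p}u_q^2,\qquad\Lambda_{p_0-1}=2 .
\]
We have $u_{p_0}\le1$ by \eqref{op}, and $u_p^2\le\Phi u_{p-1}^2$ afterwards. Hence
\begin{equation}\label{ratio}
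\Lambda_p/\Lambda_{p-1}\le1+\Phi\le\Phi^2 .
\end{equation}

Until $c$ was created it lay in a large cell, so the precision in \eqref{post} was at most $1+\eps$. Epoch $q\ge p_0$ adds to it at most
\[
u_q^2\,(1+2\ell\Phi W_1/W_2)\le2u_q^2 .
\]
Thus the precision is at most $\Lambda_{p-1}$ before Step 2 of epoch $p$.

Under the conditioning of \eqref{post}, the statistic $\ip{A_c}{z-\hat\mu}_\Sigma/(\sqrt{W_1}\norm{A_c}_\Sigma)$ of that step equals $u_p\alpha_c$, plus a constant, plus an independent standard Gaussian. It is Gaussian with variance at least $1+u_p^2/\Lambda_{p-1}\ge\Lambda_p/(2\Lambda_{p-1})$. Whatever its mean, the conditional probability that $c$ is not selected is at most
\begin{equation}\label{miss}
\frac{4\lambda}{\sqrt\pi}\sqrt{\Lambda_{p-1}/\Lambda_p}.
\end{equation}

Let $J_p$ count the selections of $c$ in epochs $p_0,\dots,p$, and put $Y_p=\sqrt{\Lambda_p}\,\Phi^{-J_p}$. The number $\Lambda_p$ is determined by the probes before epoch $p$. Using \eqref{miss} when $c$ is not selected and \eqref{ratio} when it is,
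\[
\E[Y_p\mid\text{probes before epoch }p]\le\Big(\frac{4\lambda}{\sqrt\pi}+1\Big)Y_{p-1}\le3\lambda Y_{p-1}.
\]

If $J_{p-1}\ge h$, then $\gamma_c\ge e^{-L/\eps}R^h=1$, and $u_p\le1$ by Lemma~\ref{mat}(a). Otherwise $J_p\le h$ and $u_p\le\sqrt{\Lambda_p}\le\Phi^hY_p$. Therefore
\[
\E u_p\le U:=1+\sqrt2\,R\,(3\lambda)^N,
\]
and $U$ is moderate. None of this used (E1)--(E4).

List the true singletons in order of creation. Sum $u_p$ over the first $\lfloor Z^{59}k\rfloor$ of them, or all of them if there are fewer, and over the epochs in which they exist. The expected sum is at most $NUZ^{59}k$. Outside probability $1/Z$, the sum is thus at most $NUZ^{60}k$.

Under (E1)--(E4) this sum includes every true singleton, by Lemma~\ref{cells}(c). Throughout epoch $p$ we have $\norm{A_c}_\Sigma\le\sqrt{\Phi W_1}\,u_p$. Since $\sqrt\Phi\,NU\le Z^{1/2}$, we obtain \eqref{sing}.
\end{proof}

The last lemma bounds the column norms and the energy.

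\begin{lem}\label{energy}
Under (E1)--(E4) and \eqref{sing}, parts (iii) and (iv) of Theorem~\ref{inv} hold, and each pursuit takes at most $n$ steps.
\end{lem}
\begin{proof}
For $j\in T$, expand the $j$-th coordinate vector in the cells of its block. By \eqref{op}, Lemma~\ref{cells}(c) and Cauchy--Schwarz, the large cells contribute at most $Z^{3/2}Z^{1/2}$ to $\norm{a_j}_{\Sigma_t}$. A singleton has $\norm{V_c}_1\le\sqrt B$. Hence
\[
\sum_{j\in T}\norm{a_j}_{\Sigma_t}\le Z^2Bk+\sqrt B\,Z^{65}k\le2Z^2Bk,
\]
which is (iii). Likewise, since $\norm{\alpha_c}_2\le2\kappa\sqrt B$ for every cell,
\begin{equation}\label{mu}
\norm{\mu}_{\Sigma_t}\le\sum_{c\text{ true}}\norm{A_c\alpha_c}_{\Sigma_t}\le2\kappa\sqrt B\,(Z^{5/2}+Z^{65})k\le Z^{66}\sqrt B\,k .
\end{equation}

We prove (iv) by induction over the epochs. Suppose that an epoch starts with energy at most $ZBk$, as the first one does. Let $\hat\mu^-$ and $E_t^-$ be the estimate and the energy before the pursuit of round $t$. By (i), the energy discounted by $e^{-\theta}$ per round never increases. Therefore, over this epoch,
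\begin{equation}\label{drop}
E_t^-\le\Phi ZBk,\qquad\sum_t(E_t^--E_t)\le\Phi ZBk .
\end{equation}

The pursuit takes $q\le(E_t^--E_t)/\eta^2\le n$ steps. When it ends, (E2) gives
\begin{equation}\label{stop}
|\ip{a}{r}_{\Sigma_t}|\le3\eta\qquad\text{for all }a\in\mathcal A .
\end{equation}
Write $r=\mu-\hat\mu^--(\hat\mu-\hat\mu^-)$ and take the inner product with $r$. The last term is a sum of $q$ elements of $\eta\mathcal A$. So \eqref{stop} yields
\[
E_t\le\sum_{c\text{ true large}}\norm{\alpha_c}_2\sqrt{S_c}
+3\eta\Big(\sum_{c\text{ true singleton}}\norm{A_c\alpha_c}_{\Sigma_t}+\norm{\hat\mu^-}_{\Sigma_t}\Big)+3(E_t^--E_t).
\]
We average the three terms over the $\ell\ge Z^{15}$ rounds of the epoch, during which the cells are fixed.

By \eqref{drop}, the third term has average at most $3\Phi ZBk/\ell\le\eps Bk$.

For the second, use $\norm{\hat\mu^-}_{\Sigma_t}\le\norm{\mu}_{\Sigma_t}+\sqrt{E_t^-}$. By \eqref{mu} and \eqref{drop}, the term is at most $9\lambda Z^{25/2}Z^{66}\sqrt B\,k$. This is at most $\eps Bk$, because $\sqrt B=Z^{100}$.

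In the first term, an unselected cell has $\sqrt{S_c}\le(1+O(\eps))\sqrt{b_c}$ by Lemma~\ref{cells}(a). A selected cell has
\[
\sqrt{S_c}\le3\eta\sqrt{\tr G_c}\le3\lambda Z^{14}\sqrt{b_c}
\]
by \eqref{stop} and \eqref{op}, and it is selected in at most $J_0$ rounds. Since $3\lambda Z^{14}J_0/\ell\le\eps$, the first term has average at most
\[
(1+O(\eps))\sum_{c\text{ true}}\norm{\alpha_c}_2\sqrt{b_c}\le(1+O(\eps))\norm{\alpha}_2\sqrt{Bk}\le(1+O(\eps))\kappa Bk .
\]

This proves the bound on the average of $E_t$. In particular, some round has $E_t\le2\kappa Bk$. By (i), the next epoch starts with energy at most $2\Phi\kappa Bk\le ZBk$, which completes the induction.
\end{proof}

Theorem~\ref{inv} now follows on the event of Lemma~\ref{single}, from (E1) and Lemmas~\ref{cells} and \ref{energy}. \hfill$\Box$

\section{Conclusion}\label{sec:end}

For Gaussian coefficients and blocks of subpolynomial length, the oracle's error bound is attainable up to a factor $1+\eps$ in polynomial time, for every dictionary and every support. The numerical exponents were chosen to keep the proof short, and we make no claim that the algorithm is practical.

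Two questions remain. The first is whether polylogarithmic block size suffices; the present threshold comes from the treatment of singletons in Lemma~\ref{single}. The second is whether the support can be chosen as $O(k)$ whole blocks, so that the block $D$-RIP would be enough.

\end{document}
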